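# Broken adaptive ridge regression: sharp conditions for the oracle property

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives sharp conditions for the oracle property of the broken adaptive ridge (BAR) estimator with its usual ridge initial value. For coefficients of constant size, the theorem of Dai, Chen, Sun, Liu and Li needs $p=o(\sqrt n)$ covariates and a penalty $\lambda_n\gg p$. Under the same eigenvalue condition on a fixed design, we remove the growth restriction on $p$. With Gaussian errors and $q$ nonzero coefficients, a diverging penalty $\lambda_n\ge(1/2+\delta)\sigma^2\ln(p-q)$ suffices, and the constant $1/2$ cannot be lowered. Asymptotic normality is then characterized by a necessary and sufficient condition. For independent Gaussian covariates we also treat $p\gg n$ without screening. In that setting BAR thresholds the coefficients at $\{\lambda_n(p+\xi_n)\}^{1/2}/n$, where $\xi_n$ is the initial ridge parameter. As a result, the oracle property is attainable with exponentially many covariates, whereas the mBIC penalty breaks down at an explicit dimension of order $n^2/\ln n$.

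**Keywords:** Concentration of measure; Iteratively reweighted ridge regression; Oracle estimator; Sharp threshold; Variable selection

## 1. Introduction

A sparse regression method has the oracle property if it finds the relevant covariates and estimates their coefficients as well as least squares applied to the true model [4]. For folded concave penalties [6] and iterative thresholding [14], results of this kind are available with tuning parameters that depend only logarithmically on the dimension.

Another route to sparsity is to repeat ridge regression, each time penalizing a coefficient by the inverse square of its previous estimate. This iteration goes back to the FOCUSS algorithm [9] and was proposed for variable selection in [7, 13]. Dai et al. [3] called its limit the broken adaptive ridge (BAR) estimator and proved an oracle property. They assume $p_nq_n/\sqrt n\to0$, where $q_n$ of the $p_n$ coefficients are nonzero, and their proof uses $\lambda_n/p_n\to\infty$. Their approach has been carried over to structured coefficients [2] and censored responses [10, 15], with the iteration run on fewer covariates than observations. Recently, Cubadda et al. [1] used the BAR fixed-point equations to study vector autoregressions of polynomially growing dimension. Their bounds concern estimation and prediction error rather than exact selection or limit laws.

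The penalties used in practice are far smaller than $p_n$. Frommlet and Nuel [7] solved the orthogonal case and recommended logarithmic penalties such as mBIC. Dai et al. [3] left two questions open: whether this choice is consistent, and whether BAR without screening has the oracle property when $p_n>n$.

The purpose of this paper is to address both questions for the unmodified estimator. First, we show that the logarithmic penalty threshold of the orthogonal case is sufficient for every well-conditioned fixed design. No incoherence condition is needed, and $p_n$ may be as large as $n$. We also find exactly when the limit law is that of the oracle. The main tool is a tail bound showing that weights computed from the noise behave, to first order, as if they were independent of it. Second, for Gaussian designs with $p_n\gg n$, we determine which coefficients survive the iteration and locate the dimension at which mBIC fails.

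Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Broken adaptive ridge estimator

Let $y=X\beta_0+\varepsilon$, where $X=(x_1,\dots,x_{p_n})$ has $n$ rows. Write $\beta_0=(\beta_{01}^\top,0^\top)^\top$, where all $q_n$ entries of $\beta_{01}$ are nonzero and $1\le q_n<p_n$. Let $X_1$ consist of the first $q_n$ columns of $X$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

For deterministic $\xi_n,\lambda_n>0$, set $\hat\beta^{(0)}=(X^\top X+\xi_nI)^{-1}X^\top y$ and
$$
\hat\beta^{(k+1)}=\arg\min_\beta\Big\{\|y-X\beta\|^2+\lambda_n\sum_j\beta_j^2/(\hat\beta_j^{(k)})^2\Big\},
$$
with the convention that a zero coordinate stays at zero. Equivalently, $\hat\beta^{(k+1)}$ is the unique solution of
$$
\lambda_n\hat\beta_j^{(k+1)}=(\hat\beta_j^{(k)})^2\,x_j^\top(y-X\hat\beta^{(k+1)}),\qquad j=1,\dots,p_n. \tag{1}
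$$
The BAR estimator is $\hat\beta^*=(\hat\beta_1^{*\top},\hat\beta_2^{*\top})^\top=\lim_k\hat\beta^{(k)}$. It may be defined arbitrarily when the limit does not exist. The oracle estimator is $\hat\beta^{\rm or}=(X_1^\top X_1)^{-1}X_1^\top y$.

**Remark 1. [Orthogonal case]** The scalar analysis in [3, 7] gives a lower bound on the penalty. Let $X^\top X=nI$, $\xi_n\le n$ and $\varepsilon\sim\mathcal N(0,\sigma^2I)$. For $j>q_n$, the variables $\zeta_j=x_j^\top y/\sqrt{n\lambda_n}$ are independent $\mathcal N(0,\sigma^2/\lambda_n)$. The sequence $u_k=\sqrt{n/\lambda_n}\,|\hat\beta_j^{(k)}|$ satisfies $u_0\ge|\zeta_j|/2$ and $u_{k+1}=|\zeta_j|u_k^2/(1+u_k^2)$. Hence $|\zeta_j|\ge2$ forces $u_k\ge1$ for all $k$, and
$$
\Pr(\hat\beta_2^*=0)\le\{1-2\Phi(-2\sqrt{\lambda_n}/\sigma)\}^{p_n-q_n},
$$
where $\Phi$ is the standard normal distribution function. Selection consistency therefore requires $\lambda_n\to\infty$. Moreover, the bound tends to zero if $p_n-q_n\to\infty$ and $\lambda_n\le(1/2-\delta)\sigma^2\ln(p_n-q_n)$ for some $\delta>0$.

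## 3. Large-sample properties of BAR

### 3.1. Oracle property

Let $X$ be deterministic, and put
$$
\Sigma_n=X^\top X/n,\qquad \Sigma_{n1}=X_1^\top X_1/n,\qquad \beta_{\min}=\min_{j\le q_n}|\beta_{0j}|,\qquad h_n^2=\sum_{j\le q_n}\beta_{0j}^{-2}.
$$
Fix $C>1$ and $\delta>0$. We use the following conditions.

**(C1)** The errors are independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$, and one of the following holds.

- **(a)** The errors are symmetric and, for a constant $\nu>0$, every 1-Lipschitz $F:\mathbb R^n\to\mathbb R$ satisfies $\Pr\{F(\varepsilon)-EF(\varepsilon)>t\}\le\exp\{-t^2/(2\nu^2)\}$ for all $t>0$. In addition, $\lambda_n\to\infty$ and $\lambda_n\ge(1/2+\delta)\nu^2\ln(p_n-q_n)$.
- **(b)** $\lambda_n/p_n\to\infty$.

**(C2)** The eigenvalues of $\Sigma_n$ lie in $[1/C,C]$.

**(C3)** For all large $n$, $\lambda_nh_n^2/n\le c_0$ and $\xi_n^2\|\beta_0\|^2/(n\lambda_n)\le c_0$.

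Gaussian errors satisfy the tail inequality in (a) with $\nu=\sigma$, by the Gaussian concentration inequality [12]. It follows that (a) also covers odd Lipschitz transforms of Gaussian errors, such as uniform errors.

**Theorem 1 (Oracle property).** *There is $c_0\in(0,1)$, depending only on $C$ and $\delta$, such that the following hold under (C1)–(C3).*

*(i) With probability tending to 1, the iterates converge, $\hat\beta_2^*=0$, and $\hat\beta_1^*$ is the only fixed point of*
$$
\alpha\mapsto\{X_1^\top X_1+\lambda_n\operatorname{diag}(\alpha)^{-2}\}^{-1}X_1^\top y
$$
*in the set $\{\alpha:|\alpha_j-\beta_{0j}|\le|\beta_{0j}|/2\text{ for all }j\le q_n\}$.*

*(ii) With probability tending to 1,*
$$
\frac{2}{3C}\,\frac{\lambda_nh_n}{\sqrt n}\le\sqrt n\,\|\hat\beta_1^*-\hat\beta^{\rm or}\|\le2C\,\frac{\lambda_nh_n}{\sqrt n}.
$$

*(iii) Suppose that the errors are Gaussian, or that the largest diagonal entry of $X_1(X_1^\top X_1)^{-1}X_1^\top$ tends to zero. For a unit vector $b_n$, let $s_n^2=\sigma^2b_n^\top\Sigma_{n1}^{-1}b_n$. Then*
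$$
\sqrt n\,s_n^{-1}b_n^\top(\hat\beta_1^*-\beta_{01})\rightsquigarrow\mathcal N(0,1)
$$
*for every sequence of unit vectors $b_n$ if and only if $\lambda_nh_n/\sqrt n\to0$.*

The extra assumption in (iii) serves only to make the oracle estimator itself asymptotically normal. Uniqueness in (i) has to be local, because the scalar map in Remark 1 has two positive fixed points when $|\zeta_j|>2$.

**Remark 2. [Comparison with [3]]** Let $\beta_{\max}=\|\beta_0\|_\infty$. The argument in [3] uses $\lambda_n/p_n\to\infty$ (see Lemma 1 there), $\xi_n\beta_{\max}/\sqrt n\to0$ and $\lambda_n\beta_{\max}\sqrt{q_n/n}/\beta_{\min}^2\to0$. These imply (C1)(b), (C3) and $\lambda_nh_n/\sqrt n\to0$, so Theorem 1 covers that setting. For Gaussian errors, bounded $\xi_n$ and nonzero coefficients of constant order, the two results compare as follows.

| | Dai et al. [3] | Theorem 1 |
|---|---|---|
| Dimension | $p_nq_n=o(\sqrt n)$ | any $p_n\le n$, subject to (C2) |
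| Sparsity | $q_n=o(n^{1/4})$ at best | $q_n=o(n/\ln^2n)$ when $\lambda_n\asymp\ln n$ |
| Penalty | $\lambda_n\gg p_n$ | $\lambda_n\to\infty$ and $\lambda_n\ge(\frac12+\delta)\sigma^2\ln(p_n-q_n)$ |
| Condition for normality | sufficient | necessary and sufficient |

### 3.2. Choice of the penalty

Since $h_n\|\beta_0\|\ge1$, condition (C3) implies $\xi_n\le n$. Remark 1 therefore shows that the constant $1/2$ in (C1)(a) cannot be lowered.

For Gaussian errors, the mBIC choice of Frommlet and Nuel [7] is
$$
\lambda_n=(\sigma^2/4)\ln(np_n^2/4). \tag{2}
$$
When $p_n\le n$ and $n\ge16$, it satisfies (C1)(a) with $\delta=1/8$. It is thus selection consistent under (C2) and (C3). For bounded $q_n$, the first part of (C3) only asks that $\beta_{\min}$ exceed a constant multiple of $\sqrt{\ln n/n}$.

### 3.3. High-dimensional setting

We now let the entries of $X$ be independent $\mathcal N(0,1)$ variables, independent of $\varepsilon\sim\mathcal N(0,\sigma^2I)$. Define
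$$
\sigma_y^2=\sigma^2+\|\beta_0\|^2,\qquad t_n=\frac{\sqrt{\lambda_n(p_n+\xi_n)}}{n},\qquad t_{0n}=\sigma_y\sqrt{\frac{2\ln p_n}{n}},\qquad \ell_n=\min(\beta_{\min},t_n).
$$
The conditions are as follows, for a fixed $\delta>0$.

**(D1)** $p_n\to\infty$, $\ln p_n\le n$ and $(p_n+\xi_n)/n\to\infty$.

**(D2)** $t_n\ge(1+\delta)t_{0n}$.

**(D3)** $\|\beta_0\|_1+\sigma_y\sqrt{\ln(2q_n)}=o(\ell_n\sqrt n)$ and $\dfrac{n+p_n}{p_n+\xi_n}\,\dfrac{t_{0n}^2}{t_n^2}\,\sigma_y=o(\ell_n)$.

Under (D2), the second part of (D3) follows from the first whenever $\xi_n\ge(n+p_n)\sqrt n$.

**Theorem 2 (BAR without screening).** *Assume (D1)–(D3).*

*(i) With probability tending to 1, the following hold simultaneously for all $j\le p_n$. If $|\beta_{0j}|\le t_n/(1+\delta)$, then $\hat\beta_j^{(k)}\to0$ as $k\to\infty$. If $|\beta_{0j}|\ge(1+\delta)t_n$, then $\hat\beta_j^{(k)}/\beta_{0j}\in[1/2,3/2]$ for all large $k$.*

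*(ii) If $\beta_{\min}\ge(1+\delta)t_n$, then conclusions (i)–(iii) of Theorem 1 hold with $C=2$, where $b_n$ may depend on $X$.*

The threshold involves $\xi_n$ and $p_n$ because the initial estimator shrinks each coefficient by a factor of about $n/(p_n+\xi_n)$. A smaller $\lambda_n$ compensates for this shrinkage.

**Corollary 1.** *Suppose that $p_n\to\infty$, $\|\beta_0\|_1+\sigma_y\sqrt{\ln(2q_n)}=o(\beta_{\min}\sqrt n)$ and*
$$
\beta_{\min}\ge(1+\delta)\,\sigma_y\sqrt{2\ln p_n/n}. \tag{3}
$$
*Then there are $\xi_n$ and $\lambda_n$ for which BAR is selection consistent and has the normal limit in Theorem 1(iii).*

For fixed $\beta_{01}$, condition (3) allows $\ln p_n$ to be proportional to $n$. When $\|\beta_0\|=o(\sigma)$ and $p_n\ge2q_n$, no method can improve the constant in (3). To see this, reveal all signals except the location of the weakest. Each of the $p_n-q_n+1$ candidate models has Kullback–Leibler divergence $n\beta_{\min}^2/(2\sigma^2)$ from the model without that signal. Fano's inequality then excludes uniformly consistent selection if $\beta_{\min}\le(1-\delta)\sigma\sqrt{2\ln p_n/n}$.

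**Corollary 2.** *Let $\beta_{01}$ be fixed, $p_n\to\infty$, $\ln p_n=o(n)$ and $\delta\in(0,1)$. Use the mBIC penalty (2), and put*
$$
p_n^*=\frac{4\beta_{\min}^2\,n^2}{5\sigma^2\ln n}.
$$
*If $p_n\le(1-\delta)p_n^*$, then BAR has the oracle property for a suitable $\xi_n$. If $p_n\ge(1+\delta)p_n^*$, then for every sequence $\xi_n$, the iterates of the weakest signal converge to zero with probability tending to 1.*

## 4. Discussion

For well-conditioned designs, correlation among the covariates does not raise the penalty that BAR needs above its value in the orthogonal case. When $p_n\gg n$, selection is governed by the product $\lambda_n(p_n+\xi_n)$, so a penalty that grows with the dimension eventually removes true signals.

The results have three limitations. The necessity of the constant $1/2$ is shown for orthogonal designs, and hence for the class (C2), but not for each design separately. Asymmetric, discrete and heavy-tailed errors are covered only with the larger penalty in (C1)(b). Finally, Theorem 2 assumes independent Gaussian covariates, and (D3) forces $q_n=o(\sqrt n)$.

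## Appendix A. Proofs of the theorems

We drop the subscript $n$, write $\Sigma_1=\Sigma_{n1}$ and $m=p-q$, and rescale by setting
$$
A=(A_1,A_2)=X/\sqrt n,\qquad e=\varepsilon/\sqrt\lambda,\qquad \alpha^\circ=\sqrt{n/\lambda}\,\beta_{01},\qquad \theta^k=(\alpha^k,\gamma^k)=\sqrt{n/\lambda}\,\hat\beta^{(k)}.
$$
Let $a_j$ be the $j$th column of $A$. Equation (1) becomes
$$
\theta_j^{k+1}=(\theta_j^k)^2a_j^\top R^{k+1},\qquad R^{k+1}=A_1\alpha^\circ+e-A\theta^{k+1}. \tag{A.1}
$$
Reciprocals of vectors are taken entrywise. Put
$$
\tau=\|1/\alpha^\circ\|=h\sqrt{\lambda/n},\qquad \alpha^{\rm or}=\alpha^\circ+\Sigma_1^{-1}A_1^\top e,\qquad \mathcal B=\{\alpha:|\alpha_j-\alpha_j^\circ|\le|\alpha_j^\circ|/2\text{ for all }j\}.
$$

Under (C1)(a), with $\Lambda=\lambda/\nu^2$, every 1-Lipschitz $F$ satisfies
$$
\Pr\{F(e)-EF(e)>t\}\le\exp(-\Lambda t^2/2),\qquad t>0. \tag{A.2}
$$
Integrating the two tails gives $\operatorname{var}F(e)\le4/\Lambda$. If $\Pr(e\in\mathcal T)\ge1/4$, applying (A.2) to $-\operatorname{dist}(\cdot,\mathcal T)$ gives $E\operatorname{dist}(e,\mathcal T)\le(2\ln4/\Lambda)^{1/2}<2/\sqrt\Lambda$. Consequently,
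$$
E\operatorname{dist}(e,\mathcal T)^2\le8/\Lambda,\qquad \Pr\{\operatorname{dist}(e,\mathcal T)\ge r+2/\sqrt\Lambda\}\le\exp(-\Lambda r^2/2). \tag{A.3}
$$

We use two standard devices from concentration of measure [12]: comparison with a nearby typical point, and Lipschitz extension from a good set. The second relies on Kirszbraun's theorem [11], which states that an $L$-Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^m$ has an $L$-Lipschitz extension to $\mathbb R^n$.

**Lemma 1.** *Given $K\ge1$ and $r,\eta>0$, there is $\Lambda_0=\Lambda_0(K,r,\eta)$ with the following property. Let $e$ be symmetric and satisfy (A.2) with $\Lambda\ge\Lambda_0$. Let $B$ be an $n\times m$ matrix with $\|B\|\le K$ and $m\le\exp(K\Lambda)$. Let $z:\mathbb R^n\to[-K,K]^m$ be odd and $K$-Lipschitz, and set*
$$
W(e)=\operatorname{diag}\{z(e)\}^2,\qquad Q(e)=\{I+BW(e)B^\top\}^{-1}.
$$
*Then every deterministic $w$ with $\|w\|\le K$ satisfies*
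$$
\Pr\{|w^\top Q(e)e|>r\|Q(e)w\|+\eta\}\le\exp(-\Lambda r^2/2).
$$

**Proof.** Let $G=B^\top B$ and $\rho(e)=B^\top Q(e)e$. Define $M\ge1$ so that $M-1$ is the smallest median of $\|\rho(e)\|_\infty$. We first prove the claim with $\eta M$ in place of $\eta$, and then show that $M$ is bounded. Constants $K'$ depend only on $K$ and $r$.

*Step 1: second moments.* For all $e,e'$ we have $\|W(e)-W(e')\|_F\le2K^2\|e-e'\|$. The resolvent identity gives
$$
w^\top Q(e)e-w^\top Q(e')e'=\{Q(e)w\}^\top(e-e')-\{B^\top Q(e)w\}^\top\{W(e)-W(e')\}\rho(e'). \tag{A.4}
$$
If $\|\rho(e')\|_\infty\le M$, the right side is at most $3K^4M\|e-e'\|$.

Both $\rho(e)$ and $w^\top Q(e)e$ are odd in $e$. Hence the set $\{e':\|\rho(e')\|_\infty\le M,\ w^\top Q(e')e'\le0\}$ has probability at least $1/4$. The positive part of $w^\top Q(e)e$ is at most $3K^4M$ times the distance from $e$ to this set. By (A.3) and symmetry, we obtain the first of the bounds
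$$
E\{w^\top Q(e)e\}^2\le K'M^2/\Lambda,\qquad E\rho_j(e)^2\le K'M^2/\Lambda,\qquad EW_{jj}(e)^2\le K'/\Lambda. \tag{A.5}
$$
The second is the first applied to a column of $B$. The third follows from $Ez_j(e)=0$ and $W_{jj}^2\le K^2z_j^2$.

*Step 2: a deterministic subspace and a typical set.* Fix $\iota\in(0,1)$. Choose a polynomial $\pi$, of degree $D$, with $|\pi(x)-(1+x)^{-1}|\le\iota$ on $[0,K^4]$. Let $\kappa>0$ be a constant, to be chosen in Step 3 in terms of $K,r,\iota$.

Set $V_0=\operatorname{span}(B^\top w)$. Given $V_i$ with orthogonal projector $P_i$, let $J_i=\{j:(P_i)_{jj}>\kappa^2\}$. Let $V_{i+1}$ be spanned by $V_i$ and the columns of $G$ indexed by $J_i$. Since $|J_i|\le\kappa^{-2}\dim V_i$, we have $\dim V_D\le(1+\kappa^{-2})^D$. Moreover,
$$
|f_j|\le\kappa\|f\|\qquad\text{for }f\in V_i,\ j\notin J_i. \tag{A.6}
$$
Let $\mathcal T$ be the set of $e'$ such that
$$
\|\rho(e')\|_\infty\le M,\quad |w^\top Q(e')e'|\le\iota M,\quad \|\operatorname{diag}\{\rho(e')\}P_D\|_F\le\iota M,\quad \|W(e')P_D\|_F\le\kappa.
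$$
For any vector $f$, $\|\operatorname{diag}(f)P_D\|_F^2=\sum_jf_j^2(P_D)_{jj}$, and $\sum_j(P_D)_{jj}=\dim V_D$. Thus (A.5) and Markov's inequality give $\Pr(e\in\mathcal T)\ge1/4$ once $\Lambda$ exceeds a constant depending only on $K,r,\iota$. In particular, this constant does not depend on $M$.

Take also $\Lambda\ge4/\iota^2$. By (A.3), with probability at least $1-\exp(-\Lambda r^2/2)$ there is $e'\in\mathcal T$ with $\|e-e'\|\le r+\iota$.

*Step 3: $B^\top Q(e)w$ is close to $V_D$.* Fix such a pair $e,e'$. Put $\Delta=W(e)-W(e')$, so that $\|\Delta\|_F\le K'$. For $f\in V_i$, write
$$
GW(e)f=GW(e')f+G\Delta f_{J_i^c}+G\Delta f_{J_i},
$$
where $f_J$ is $f$ with the entries outside $J$ set to zero. The last term lies in $V_{i+1}$. The first two have norm at most $K'\kappa\|f\|$, by the definition of $\mathcal T$ and (A.6). Hence, for an arbitrary vector $f$,
$$
\operatorname{dist}\{GW(e)f,V_{i+1}\}\le K^4\operatorname{dist}(f,V_i)+K'\kappa\|f\|.
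$$
By induction, $\{GW(e)\}^iB^\top w$ is within $K''\kappa$ of $V_D$ for all $i\le D$, where $K''$ depends only on $K,r,D$.

We can therefore choose $\kappa$ so that the vector
$$
B^\top\pi\{BW(e)B^\top\}w=\pi\{GW(e)\}B^\top w
$$
is within $\iota$ of $V_D$. The spectrum of $BW(e)B^\top$ lies in $[0,K^4]$. Thus $f=B^\top Q(e)w$ satisfies $\operatorname{dist}(f,V_D)\le(K^2+1)\iota$ and $\|f\|\le K^2$. Splitting $f$ along $V_D$ and its orthogonal complement gives $\|\operatorname{diag}\{\rho(e')\}f\|\le3K^2\iota M$. By the Cauchy–Schwarz inequality,
$$
|f^\top\Delta\rho(e')|\le\|\Delta\|_F\,\|\operatorname{diag}\{\rho(e')\}f\|\le K'\iota M.
$$
Now (A.4) yields $|w^\top Q(e)e|\le r\|Q(e)w\|+K'\iota M$. As $\iota$ was arbitrary, for all $r,\eta>0$ and all $\Lambda\ge\Lambda_1(K,r,\eta)$,
$$
\Pr\{|w^\top Q(e)e|>r\|Q(e)w\|+\eta M\}\le\exp(-\Lambda r^2/2). \tag{A.7}
$$

*Step 4: $M$ is bounded.* Apply (A.7) to each column of $B$ with $r=2\sqrt K$ and $\eta=1/2$. For large $\Lambda$, the total failure probability is at most $\exp(-K\Lambda)\le1/2$. Hence $M-1\le2K^{3/2}+M/2$, that is, $M\le2+4K^{3/2}$. Applying (A.7) with $\eta/(2+4K^{3/2})$ in place of $\eta$ completes the proof. ∎

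The BAR iterates are not odd functions of the noise, so we compare them with a sequence that is. Put
$$
H=\Sigma_1^{-1}A_1^\top A_2,\qquad B=A_2-A_1H,\qquad G=B^\top B.
$$
Then $B^\top A_1=0$. Condition (C2) gives $\|B\|\le\sqrt C$, $\|\Sigma_1^{-1}A_1^\top\|\le\sqrt C$ and $\|H\|\le C$. For diagonal $W\ge0$, the identity $(I+WG)^{-1}=I-WB^\top(I+BWB^\top)^{-1}B$ gives
$$
\|(I+WG)^{-1}\|\le1+C\|W\|. \tag{A.8}
$$

Let $(u^0,z^0)=(\Sigma+\xi I/n)^{-1}A^\top e$, split into blocks of sizes $q$ and $m$. This linear map of $e$ has norm at most $\sqrt C$. For $k\ge0$, set $W_k=\operatorname{diag}(z^k)^2$ and
$$
\rho^k=B^\top(I+BW_kB^\top)^{-1}e,\qquad z^{k+1}=W_k\rho^k,\qquad u^{k+1}=\Sigma_1^{-1}A_1^\top e-Hz^{k+1}.
$$
These definitions imply
$$
\rho^k=B^\top e-Gz^{k+1}. \tag{A.9}
$$
Finally, fix the constants
$$
r=2/\sqrt{1+\delta},\qquad \vartheta=(2+r)/4\in(r/2,1),\qquad K_0=2\sqrt C+2,\qquad \mu_k=K_0\vartheta^k.
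$$

**Lemma 2.** *Assume (C1), (C2) and $\tau\le1$. With probability tending to 1, for all $k\ge0$ and $j\le q$,*
$$
\|z^k\|_\infty\le\mu_k,\qquad \|\rho^k\|_\infty\le K_0,\qquad |u_j^k|\le|\alpha_j^\circ|/4.
$$

**Proof.** Note that $|\alpha_j^\circ|\ge1/\tau\ge1$.

Suppose first that (C1)(b) holds. The three sequences are unchanged if $e$ is replaced by its projection $e_X$ onto the column space of $X$, and $E\|e_X\|^2=\sigma^2p/\lambda\to0$. The norms of $(u^0,z^0)$ and of every $\rho^k$ are at most $\sqrt C\|e_X\|$. When $C\|e_X\|^2\le\vartheta$, induction gives $|z_j^{k+1}|\le\vartheta|z_j^k|$. Then $\|u^k\|\le(1+C)\sqrt C\|e_X\|$ for all $k$, and the claim follows.

Now suppose that (C1)(a) holds. Then $m\le\exp\{2\Lambda/(1+2\delta)\}$, so for some $c=c(\delta)>0$,
$$
m\exp(-\Lambda r^2/2)\le\exp(-c\Lambda). \tag{A.10}
$$

*Step 1: Lipschitz versions of $z^k$.* We construct odd $L_k$-Lipschitz maps $\tilde z^k:\mathbb R^n\to[-\mu_k,\mu_k]^m$. Let $\tilde z^0$ be $z^0$ with its entries clipped to $[-K_0,K_0]$, and let $L_0=\sqrt C$.

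Given $\tilde z^k$, form $W$, $Q$ and $\rho$ from it as in Lemma 1 and its proof. Let $B_j$ be the columns of $B$, let $\eta=(\vartheta-r/2)/K_0$, and define the symmetric set
$$
E_k=\{e:|\rho_j(e)|\le r\|Q(e)B_j\|+\eta\text{ for all }j\}.
$$
On $E_k$ we have $\|\rho\|_\infty\le K_0$. The singular values of $QB\operatorname{diag}(\tilde z^k)$ have the form $s/(1+s^2)\le1/2$, so $|\tilde z_j^k|\,\|QB_j\|\le1/2$. Hence, on $E_k$,
$$
|\tilde z_j^k\rho_j|\le r/2+\eta K_0=\vartheta.
$$
The odd map $T(e)=W(e)\rho(e)$ therefore sends $E_k$ into $[-\mu_{k+1},\mu_{k+1}]^m$.

As in (A.9), $\rho=B^\top e-GT$, and so
$$
\{I+W(e)G\}\{T(e)-T(e')\}=W(e)B^\top(e-e')+\{W(e)-W(e')\}\rho(e').
$$
By (A.8), $T$ is Lipschitz on $E_k$ with constant
$$
L_{k+1}=(1+CK_0^2)(\sqrt C\mu_k^2+2K_0\mu_kL_k).
$$
Extend $T$ from $E_k$ by Kirszbraun's theorem, take the odd part of the extension, and clip its entries to $[-\mu_{k+1},\mu_{k+1}]$. The result $\tilde z^{k+1}$ is odd, $L_{k+1}$-Lipschitz and equal to $T$ on $E_k$.

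We have $1+L_{k+1}\le(1+K'\vartheta^k)(1+L_k)$ with $K'=K'(C)$. Hence $L=\sup_kL_k$ is finite and depends only on $C$ and $\delta$.

*Step 2: iterations up to $k_*=\lceil\Lambda^2\rceil$.* Apply Lemma 1 with $K=\max(L,K_0)$, which does not depend on $k$. Together with (A.10), it gives $\Pr(e\notin E_k)\le\exp(-c\Lambda)$ for all $k$ once $\Lambda$ is large. By (A.2) and (A.10), with probability tending to 1 we also have $\tilde z^0=z^0$ and $\|B^\top e\|_\infty\le2\sqrt C$.

Let $U$ be any of the maps $u^0$, $\Sigma_1^{-1}A_1^\top e$ and $\Sigma_1^{-1}A_1^\top e-H\tilde z^k$. Each is odd and $(\sqrt C+CL)$-Lipschitz. So for some $c'=c'(C,\delta)>0$ and all $\Lambda\ge1/c'$,
$$
\Pr\{|U_j|>|\alpha_j^\circ|/8\text{ for some }j\}\le2\sum_j\exp\{-c'\Lambda(\alpha_j^\circ)^2\}\le2\tau^2\exp(-c'\Lambda).
$$
The last step uses $\exp(-ax)\le x^{-1}\exp(-a)$ for $a,x\ge1$.

By a union bound, all these events hold simultaneously for $k\le k_*$ with probability tending to 1. In that case $z^k=\tilde z^k$ for $k\le k_*$, and the asserted bounds hold for these $k$.

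*Step 3: later iterations.* We remain on the event of Step 2. With $\Gamma=\operatorname{diag}(z^k)$, we have $z^{k+1}=\Gamma(I+\Gamma G\Gamma)^{-1}\Gamma B^\top e$. If $k\ge k_*$ and $\|z^k\|_\infty\le\mu_k$, then for large $\Lambda$,
$$
\|z^{k+1}\|\le\mu_k^2K_0\sqrt m\le\mu_kK_0^2\vartheta^{\Lambda^2}\exp(\Lambda)\le\mu_{k+1}\le1/(8C).
$$
By (A.9), $\|\rho^k\|_\infty\le2\sqrt C+1/8\le K_0$. Also $|u_j^{k+1}|\le|\alpha_j^\circ|/8+1/8\le|\alpha_j^\circ|/4$. Induction completes the proof. ∎

The next lemma is a coordinatewise version of the contraction argument in [3].

**Lemma 3.** *Suppose that $\|\Sigma_1^{-1}\|\le C$, $\min_j(\alpha_j^\circ)^2\ge48C$, $\sum_k\|\gamma^k\|<\infty$, and $\alpha^k\in\mathcal B$ for all large $k$. Then $\alpha^k$ converges to the only solution $\alpha^*$ in $\mathcal B$ of*
$$
\Sigma_1(\alpha-\alpha^{\rm or})=-1/\alpha. \tag{A.11}
$$

**Proof.** For large $k$, let $D_k=\operatorname{diag}(\alpha^k)^{-2}$. By (A.1),
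$$
(\Sigma_1+D_k)\alpha^{k+1}=\Sigma_1\alpha^{\rm or}-A_1^\top A_2\gamma^{k+1}.
$$
Subtracting consecutive equations gives
$$
(\Sigma_1+D_k)(\alpha^{k+1}-\alpha^k)=-(D_k-D_{k-1})\alpha^k-A_1^\top A_2(\gamma^{k+1}-\gamma^k).
$$
By the mean value theorem, the $j$th entry of $(D_k-D_{k-1})\alpha^k$ is at most $24(\alpha_j^\circ)^{-2}|\alpha_j^k-\alpha_j^{k-1}|$ in absolute value. Thus
$$
\|\alpha^{k+1}-\alpha^k\|\le\tfrac12\|\alpha^k-\alpha^{k-1}\|+C\|A_1^\top A_2\|\,\|\gamma^{k+1}-\gamma^k\|.
$$
The increments are therefore summable, and the limit solves (A.11). Two solutions $\alpha,\alpha'\in\mathcal B$ satisfy $\|\alpha-\alpha'\|\le C\|1/\alpha-1/\alpha'\|\le\|\alpha-\alpha'\|/12$, so they coincide. ∎

**Proof of Theorem 1.** By (C3), $\tau\le\sqrt{c_0}$. We work on the event of Lemma 2. The constants $K_1,K_2,K_3$ and all smallness requirements on $c_0$ depend only on $C$ and $\delta$. We show by induction that
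$$
\alpha^k\in\mathcal B,\qquad d_k:=\|\gamma^k-z^k\|\le\mu_k. \tag{A.12}
$$

The vector $\theta^0-(\alpha^\circ+u^0,z^0)$ is the ridge bias. Its norm is at most $C\xi\|\alpha^\circ\|/n\le C\sqrt{c_0}$. For small $c_0$ this is at most $1/4$, which gives (A.12) for $k=0$.

Assume (A.12) up to index $k$. Let $V=\operatorname{diag}(\gamma^k)^2$, and put
$$
v=A_1^\top R^{k+1}=\operatorname{diag}(\alpha^k)^{-2}\alpha^{k+1},
$$
where the second equality is (A.1). Expanding $A_1^\top R^{k+1}$ gives
$$
\alpha^{k+1}=\alpha^\circ+u^{k+1}-H(\gamma^{k+1}-z^{k+1})-\Sigma_1^{-1}v. \tag{A.13}
$$
Since $A_2=B+A_1H$, we have $A_2^\top R^{k+1}=B^\top e-G\gamma^{k+1}+H^\top v$. Combining this with (A.1) and (A.9) gives
$$
(I+VG)(\gamma^{k+1}-z^{k+1})=(V-W_k)\rho^k+VH^\top v.
$$
Because $\|\gamma^k\|_\infty\le2\mu_k$ and $\|\rho^k\|_\infty\le K_0$, inequality (A.8) yields
$$
d_{k+1}\le K_1\mu_k(d_k+\mu_k\|v\|). \tag{A.14}
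$$
Multiplying (A.13) by $\operatorname{diag}(\alpha^k)^{-2}$ and using $\alpha^k\in\mathcal B$, we get
$$
\|v\|\le5\tau+4C\tau^2(d_{k+1}+\|v\|)\le5\tau+K_2\tau^2(1+\|v\|).
$$
Hence $\|v\|\le6\tau$ for small $c_0$.

Put $w_i=d_i/\mu_i+6\tau$. The preceding bounds hold at every index $i\le k$, so (A.14) gives $w_{i+1}\le(1+K_1\mu_i/\vartheta)w_i$. Since $\sum_i\mu_i=K_0/(1-\vartheta)$ and $w_0\le(C+6)\sqrt{c_0}$, it follows that
$$
d_{k+1}\le K_3\sqrt{c_0}\,\mu_{k+1}.
$$
For small $c_0$ we therefore have $d_{k+1}\le\mu_{k+1}$ and $C(d_{k+1}+\|v\|)\le1/4$. By (A.13), $\alpha^{k+1}\in\mathcal B$. This proves (A.12).

In particular, $\|\gamma^k\|_\infty\le2K_0\vartheta^k$. Taking $c_0\le1/(48C)$, we may apply Lemma 3. Equation (A.11) is the rescaled fixed-point equation, so part (i) follows.

For part (ii), (A.11) gives
$$
\sqrt n(\hat\beta_1^*-\hat\beta^{\rm or})=-\sqrt\lambda\,\Sigma_1^{-1}(1/\alpha^*). \tag{A.15}
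$$
As $\alpha^*\in\mathcal B$, we have $2\tau/3\le\|1/\alpha^*\|\le2\tau$. Since $\sqrt\lambda\,\tau=\lambda h/\sqrt n$, part (ii) follows.

For part (iii), let $Z_n=\sqrt n\,s_n^{-1}b_n^\top(\hat\beta^{\rm or}-\beta_{01})$. Then $Z_n=g^\top\varepsilon/\sigma$ for a unit vector $g$ in the column space of $X_1$. Each $g_i^2$ is at most the $i$th diagonal entry of $X_1(X_1^\top X_1)^{-1}X_1^\top$. So $Z_n$ is exactly standard normal for Gaussian errors, and asymptotically so by Lindeberg's theorem otherwise. Since $s_n^2\in[\sigma^2/C,C\sigma^2]$, part (ii) proves sufficiency.

For necessity, take $b_n=\Sigma_1(1/\alpha^\circ)/\|\Sigma_1(1/\alpha^\circ)\|$. We have $(1/\alpha^\circ)^\top(1/\alpha^*)\ge2\tau^2/3$. By (A.15), with probability tending to 1,
$$
\sqrt n\,s_n^{-1}b_n^\top(\hat\beta_1^*-\beta_{01})\le Z_n-\frac{2}{3\sigma C^{3/2}}\,\frac{\lambda h}{\sqrt n}.
$$
The left side can converge to $\mathcal N(0,1)$ only if $\lambda h/\sqrt n\to0$. ∎

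**Proof of Theorem 2.** Multiply $\beta_0,\sigma,\sigma_y,t,t_0$ and $\ell$ by $\sqrt{n/\lambda}$, keeping the same symbols. This preserves (D2) and (D3). Now $\beta_0=(\alpha^\circ,0)$, $e\sim\mathcal N(0,\sigma^2I/n)$ and $t^2=(p+\xi)/n\to\infty$. By (D3), $q=o(\sqrt n)$.

All statements below hold on one event whose probability tends to 1. The $o(\cdot)$ terms are uniform in $j$ and $k$, and $K$ denotes absolute constants.

*Step 1: the design.* An $N_1\times N_2$ standard Gaussian matrix $Z$ satisfies
$$
\|Z^\top Z-N_1I\|\le K\{\sqrt{N_1(N_2+x)}+N_2+x\}
$$
with probability at least $1-2\exp(-x)$ [16, Section 4.6]. Apply this to $X^\top$ with $x=n$, to each column of $X$ with $x=2n$, and to $\sqrt n(A_1,e/\sigma)$ with $x=\sqrt n$. We obtain
$$
\|AA^\top+\xi I/n-t^2I\|=o(t^2),\qquad \|A\|^2\le K(n+p)/n,\qquad \max_j\|a_j\|\le K,
$$
and all singular values of $(A_1,e/\sigma)$ are $1+o(1)$. In particular,
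$$
\|A_1d+e\|\le\{1+o(1)\}\sigma_y\qquad\text{whenever }|d_i|\le|\alpha_i^\circ|\text{ for all }i. \tag{A.16}
$$

*Step 2: the initial value.* Let $M_j=(AA^\top-a_ja_j^\top+\xi I/n)^{-1}$ and $y^{(j)}=A\beta_0+e-a_j\beta_{0j}$. This pair is independent of $a_j$, and $\|M_j-t^{-2}I\|=o(t^{-2})$. The Sherman–Morrison formula gives
$$
\theta_j^0=\frac{\beta_{0j}a_j^\top M_ja_j+a_j^\top M_jy^{(j)}}{1+a_j^\top M_ja_j}.
$$
The variables $\sqrt n\,a_j^\top M_jy^{(j)}/\|M_jy^{(j)}\|$ are standard normal. By a union bound, they are all at most $\sqrt{2\ln p}$ in absolute value, and those with $j\le q$ are uniformly $O_p\{\sqrt{\ln(2q)}\}$. With (A.16) and (D3), this gives
$$
\|\gamma^0\|_\infty\le\{1+o(1)\}t_0/t^2,\qquad \alpha_j^0=\{1+o(1)\}\alpha_j^\circ/t^2. \tag{A.17}
$$

*Step 3: cross terms.* Put
$$
F_j=|a_j^\top e|+\sum_{i\le q,\,i\ne j}|\alpha_i^\circ|\,|a_j^\top a_i|.
$$
This is the maximum of $|a_j^\top(A_1d+e)|$ over the vectors $d$ in (A.16), with $d_j=0$ if $j\le q$.

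Condition on $e$ and the columns other than $a_j$. Then $F_j$ is a Lipschitz function of the standard Gaussian vector $\sqrt n\,a_j$. On the event of Step 1, its Lipschitz constant is at most $\{1+o(1)\}\sigma_y/\sqrt n$, and its conditional mean is at most $2(\|\alpha^\circ\|_1+\sigma)/\sqrt n=o(\ell)$. Gaussian concentration, union bounds and (D3) give
$$
\max_{j\le q}F_j=o(\ell),\qquad \max_{j>q}F_j\le\{1+o(1)\}t_0+o(\ell). \tag{A.18}
$$

*Step 4: one iteration.* Suppose that $\|\gamma^k\|_\infty\le\|\gamma^0\|_\infty$. By (A.1), $R^{k+1}=\{I+A\operatorname{diag}(\theta^k)^2A^\top\}^{-1}(A_1\alpha^\circ+e)$, so $\|R^{k+1}\|\le2\sigma_y$. By (A.17) and (D3),
$$
\|A_2\gamma^{k+1}\|\le\|A\|^2\|\gamma^k\|_\infty^2\|R^{k+1}\|\le K\,\frac{n+p}{p+\xi}\,\frac{t_0^2}{t^2}\,\sigma_y=o(\ell).
$$
Let $d=\alpha^\circ-\alpha^{k+1}$ and $D=\max(1,\max_i|d_i/\alpha_i^\circ|)$. For $j\le q$, solving (A.1) for $\alpha_j^{k+1}$ gives
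$$
\alpha_j^{k+1}=\omega_j\alpha_j^\circ(1+\eta_j),\qquad \omega_j=\frac{\|a_j\|^2(\alpha_j^k)^2}{1+\|a_j\|^2(\alpha_j^k)^2}, \tag{A.19}
$$
where
$$
\eta_j=\frac{a_j^\top(A_1d-a_jd_j+e-A_2\gamma^{k+1})}{\|a_j\|^2\alpha_j^\circ}.
$$
The numerator of $\eta_j$ is at most $DF_j+o(\ell)$ in absolute value, so $|\eta_j|\le o(1)D$. Therefore
$$
|d_j/\alpha_j^\circ|\le1-\omega_j+\omega_j|\eta_j|\le\max(1,D/2).
$$
This forces $D=1$, and hence $\eta_j=o(1)$.

For $j>q$, we now have $|a_j^\top R^{k+1}|\le F_j+o(\ell)$. By (A.1), (A.17), (A.18) and (D2),
$$
\|\gamma^{k+1}\|_\infty\le\{(1+\delta)^{-2}+o(1)\}\|\gamma^k\|_\infty.
$$
By induction, this step applies for every $k$, and $\gamma^k\to0$ geometrically.

*Step 5: the nonzero coefficients.* Fix $j\le q$ and let $\chi_k=|\alpha_j^k|$. By (A.17) and (A.19), $\alpha_j^k$ has the sign of $\alpha_j^\circ$. For some $\eta=o(1)$,
$$
(1-\eta)|\alpha_j^\circ|\frac{\chi_k^2}{1+\chi_k^2}\le\chi_{k+1}\le(1+\eta)|\alpha_j^\circ|\frac{\chi_k^2}{1+\chi_k^2},\qquad |\alpha_j^\circ|\chi_0=\{1+o(1)\}\frac{(\alpha_j^\circ)^2}{t^2}.
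$$
If $|\alpha_j^\circ|\le t/(1+\delta)$, then $(1+\eta)|\alpha_j^\circ|\chi_0<1$, and the upper bound gives $\chi_k\to0$.

If $|\alpha_j^\circ|\ge(1+\delta)t$, let $c=(1-\eta)|\alpha_j^\circ|$, which tends to infinity. The increasing map $\chi\mapsto c\chi^2/(1+\chi^2)$ has positive fixed points $\chi_\pm=(c\pm\sqrt{c^2-4})/2$. Its orbits starting above $\chi_-$ converge to $\chi_+$. Since $\chi_-=\{1+o(1)\}/c$, we have $\chi_0>\chi_-$. By monotone comparison,
$$
\liminf_k\chi_k\ge\chi_+=\{1-o(1)\}|\alpha_j^\circ|.
$$
Together with $\chi_{k+1}\le(1+\eta)|\alpha_j^\circ|$, this proves part (i).

In the setting of part (ii), Lemma 3 now applies with $C=2$. The argument from (A.15) onward is unchanged, and $Z_n$ is exactly standard normal given $X$. ∎

**Proof of Corollary 1.** Condition (3) and $\beta_{\min}\le\sigma_y$ imply $\ln p\le n$. Take
$$
\xi=(n+p)\sqrt n+n^2\sqrt q\,\beta_{\min},
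$$
and choose $\lambda$ so that $t=\beta_{\min}/\sqrt{1+\delta}$. The assumptions of Theorem 2(ii) hold with $\sqrt{1+\delta}$ in place of $1+\delta$. Since $h\le\sqrt q/\beta_{\min}$ and $\lambda\le n^2\beta_{\min}^2/\xi$, we have $\lambda h/\sqrt n\le n^{-1/2}\to0$. ∎

**Proof of Corollary 2.** Under (2), $p\lambda$ is increasing in $p$ and equals $\{1+o(1)\}cn^2\beta_{\min}^2$ at $p=cp^*$, for each fixed $c>0$.

If $p\le(1-\delta)p^*$, we can therefore choose $\xi>0$ so that $t^2=(1-\delta/2)\beta_{\min}^2$. If $p\ge(1+\delta)p^*$, then for large $n$ every $\xi$ gives $t^2\ge(1+\delta/2)\beta_{\min}^2$. In both cases $(p+\xi)/n\to\infty$, $t_0\to0$, and $\ell$ is bounded away from zero. Hence (D1)–(D3) hold.

In the first case $\lambda h/\sqrt n=O(\ln n/\sqrt n)\to0$, and Theorem 2(ii) applies with a smaller $\delta$. In the second case the conclusion follows in the same way from Theorem 2(i). ∎
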